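# On the number of replications per scenario in discrete stochastic programs with expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage discrete stochastic programs whose second-stage constraints are expectations, estimated from $M$ independent replications in each of $N$ sampled scenarios. Costs and simulation outputs are bounded, and the first-stage optimality gap is fixed. Outside a small set of scenarios, each of the $J$ second-stage constraint values is at distance at least $\Delta$ from zero. For the *sample average approximation* (SAA), Ta, Mai, Bastin and L'Ecuyer ask for $M$ of order $\Delta^{-2}\ln(JN)$. We determine the smallest worst-case $M$ with which any black-box procedure can find an optimal first-stage decision. For $N$ above an absolute constant, and up to powers of $\ln(J/\Delta)$, it is
$$\min\Big\{\frac1{\Delta^2},\ \frac{J^{1/4}}{\Delta}+\frac{\sqrt J}{\Delta^2\ln N}\Big\}.$$
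When $J\ge\Delta^{-4-\gamma}$ for a fixed $\gamma>0$ and $\Delta$ is small, the exact order is $\Delta^{-2}\ln J$, however many scenarios are drawn. Below this order, two problems with opposite optimal decisions can have exactly the same output distribution. When $J\le\Delta^{-4+\gamma}$, scenarios can replace a polynomial factor of the replications, but exponentially many are needed. We also give a multistage version of the bounds for unlimited scenarios.

**Keywords** Sample average approximation · nested sampling · expected value constraints · lower bounds · identifiability · approximate degree

## 1 Introduction

### 1.1 Motivation and Problem Formulation

We consider resource allocation problems in which an initial decision is corrected once a demand scenario is revealed, and the correction must satisfy constraints that only a simulator can check. A standard example is call center staffing with service-level targets. Following Ta et al. (2021), we write the two-stage problem as

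$$(\mathbf{P})\quad\begin{cases}\displaystyle\min_{x\in X}\ f(x)=f^1(x)+\mathbb E_\xi[Q(x,\xi)],\\[2pt] Q(x,\xi)=\displaystyle\min_{y\in Y}\{f^2(x,y,\xi)\ :\ g(y,\xi):=\mathbb E_w[G(y,\xi,w)]\ge0\},\end{cases}$$

where $X$ and $Y$ are finite, $|Y|\ge2$, and $G$ has $K$ components. Each scenario thus has $J=|Y|K$ constraint values $g_k(y,\xi)$. We denote the optimal value by $v^*$.

Nested SAA simulates each sampled scenario long enough to solve its second-stage problem, in most cases correctly. Yet the first-stage decision depends only on an average over scenarios. One may therefore hope to simulate each scenario briefly and compensate by drawing more of them. We ask how far this can go.

### 1.2 The Sampling Model

Let $0<\Delta\le1/2$ and $0<\rho\le1$. A scenario is *critical* if $|g_k(y,\xi)|<\Delta$ for some $(y,k)$.

**Assumption 1** *$f^2$ takes values in $[0,1]$, $G$ takes values in $[-1,1]^K$, and almost every scenario has a feasible $y$.*

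**Assumption 2** *A scenario is critical with probability at most $\rho/100$, and $f(x)\ge v^*+\rho$ for every non-optimal $x$.*

A *replication* of scenario $\xi$ is the array $(G(y,\xi,w))_{y\in Y}$ for a fresh independent $w$. An *$(N,M)$-procedure* observes $N$ i.i.d. scenarios and $M$ replications of each, and returns some $x\in X$. It may be randomized, and it knows the costs, $\Delta$, $\rho$ and the law of $\xi$. It does not know $G$ and does not observe $w$.

Fix $|Y|$, $K$ and $\Delta$. We let $M^*(N)$ be the smallest $M\ge1$ for which some $(N,M)$-procedure returns an optimal decision with probability at least $2/3$ on every instance with $|X|=2$ that satisfies Assumptions 1 and 2 with $\rho=1/4$.

### 1.3 Connection with Related Literature

Exponential error bounds for SAA were proved by Kleywegt et al. (2002) for finite decision sets and by Wang and Ahmed (2008) for expectation constraints. Ta et al. (2021) treat nested sampling. Under our assumptions, their margin $\pi(\rho/4)$ can be taken equal to $\Delta/3$. At a fixed confidence level, their Corollary 1 then asks for $M$ of order
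$$\Delta^{-2}\ln(|X|JN),\tag{1}$$
with a covering number in place of $N$ under further assumptions. They give no lower bound on $M$. Work on nested simulation in risk measurement (Gordy and Juneja, 2010; Giles and Haji-Ali, 2019) and on populations of coins (Lee and Valiant, 2021) concerns the total effort for a single threshold.

The closest earlier results are those of Tian et al. (2017) and Vinayak et al. (2019), who estimate the distribution of the biases of $N$ coins from $M$ tosses of each. The optimal Wasserstein error is of order $1/M$ when $M=O(\ln N)$, and of order $(M\ln N)^{-1/2}$ over a wide range of larger $M$. For bounded $J$, our formula is what these rates suggest. Our contribution is the dependence on $J$. Noisy population recovery (De et al., 2017; Polyanskiy et al., 2017) is a related high-dimensional problem. There the noise is known and independent across coordinates, and $\exp(\Theta(J^{1/3}))$ samples are needed at constant noise and accuracy.

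We borrow several tools. Moment matching by duality appears in Lepski et al. (1999). The square-root degree of polynomials approximating AND and OR is due to Nisan and Szegedy (1994). Lemma 3 adapts the composition of dual witnesses used by Sherstov (2013) and Bun and Thaler (2015); see also Bogdanov et al. (2016). Lemma 4 rests on the signed de Finetti representation, whose norm is studied by Janson (2018). The coefficient bound in Lemma 6 is a variant of Lemma 4.4 of Vinayak et al. (2019).

### 1.4 Our Results

Put
$$\Lambda=\ln(J/\Delta),\qquad \Psi(N)=\min\Big\{\frac1{\Delta^2},\ \frac{J^{1/4}}{\Delta}+\frac{\sqrt J}{\Delta^2\ln N}\Big\}.$$
For $N$ above an absolute constant, we prove that $c\Lambda^{-4}\Psi(N)\le M^*(N)\le C\Lambda^4\Psi(N)$. The answer changes near $J=\Delta^{-4}$. For fixed $\gamma>0$ and small $\Delta$:

- If $J\ge\Delta^{-4-\gamma}$, then $M^*(N)$ has exact order $\Delta^{-2}\ln J$. One can remove $N$ from (1), and no further improvement in order is possible.
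- If $J\le\Delta^{-4+\gamma}$, then about $J^{1/4}/\Delta$ replications suffice for large $N$. Up to logarithms, dividing $\Delta^{-2}$ by a large factor $F$ requires $\ln N$ of order $F\sqrt J$.

The procedure behind the second statement shows that the lower bound is nearly exact. It is not a way to reduce the total effort $NM$.

Section 2 contains the lower bounds and Section 3 the upper bounds. Section 4 treats several stages. Section 5 interprets the results for staffing and isolates the role of dependence between outputs, and Section 6 concludes. The positive constants $c$ and $C$ may change from line to line.

## 2 Lower bounds on the number of replications

All our lower bounds come from one family of problems.

*Example 1* Let $X=\{0,1\}$ and $Y=\{0,1,\dots,I\}$, so that $IK\ge J/2$. Let $f^1(x)=x/2$ and $f^2(x,y,\xi)=(1-x)\mathbb I[y=0]$. The fallback $y=0$ has all its outputs equal to $1$. The other outputs have a joint law $p_\xi$ on $\{-1,1\}^{IK}$. Let $\mathcal B$ be the set of laws under which every $y\ge1$ has an output with negative mean. Then $f(1)=1/2$ and $f(0)=\mathbb P[p_\xi\in\mathcal B]$. ■

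A *prior* $\Pi$ is a finitely supported probability measure on output laws. If $p_\xi\sim\Pi$, the $M$ replications of a scenario have the law
$$\mathcal L(\Pi)=\int p^{\otimes M}\,d\Pi(p).$$
We extend $\mathcal L$ linearly to signed measures, and write $\|\sigma\|$ for the total mass of $\sigma^++\sigma^-$. We identify $\mu\in[-1,1]^j$ with the product law on $\{-1,1\}^j$ that has mean $\mu$.

Fix $\eta=10^{-4}$. Two priors are *$\theta$-opposed* if $\Pi_0(\mathcal B)\le\theta$, $\Pi_1(\mathcal B)\ge1-\theta$, and each gives probability at most $\theta$ to the laws having a mean in $(-\Delta,\Delta)$. We seek opposed priors with nearly equal output laws, and start with one constraint.

We use a standard fact from finite-dimensional duality. If a linear functional on polynomials of degree at most $d$ is bounded by $A\max_{[s,t]}|q|$, then it is integration against a finitely supported signed measure on $[s,t]$ of norm at most $A$.

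**Lemma 1** *Let $x_0<s<t$. There is a finitely supported signed measure $\sigma$ on $[s,t]$ such that $\int q\,d\sigma=q(x_0)$ for all polynomials $q$ of degree at most $d$, and $\|\sigma\|\le\exp\big(2d\sqrt{(s-x_0)/(t-s)}\big)$.*

*Proof* Let $h=(s-x_0)/(t-s)$. The extremal property of the Chebyshev polynomial $T_d$ gives $|q(x_0)|\le T_d(1+2h)\max_{[s,t]}|q|$. Since $1+2h\le\cosh(2\sqrt h)$, we have $T_d(1+2h)\le e^{2d\sqrt h}$. □

**Lemma 2** *Let $1\le\ell\le r$ be integers, let $0<u\le\ell$, and suppose that $10^4\ell^2\Delta^2r(r+11M)\le u^4$. Then there are priors $\alpha_0,\alpha_1$ on $[-1,1]$ with*
$$\alpha_0([-1,\Delta))\le2^{1-\ell},\qquad\alpha_1((-\Delta,\Delta))\le2^{1-\ell},\qquad\alpha_1(\{-\Delta\})\ge e^{-u}(1-2^{-\ell}),$$
*and $\|\mathcal L(\alpha_0)-\mathcal L(\alpha_1)\|\le2^{1-r}$.*

*Proof* Let $a=\sqrt{r/(r+11M)}$ and $b=a\ell/(6r)$, so that $b\le a\le1$. The hypothesis gives $\Delta/b\le0.06\,u^2/\ell^2\le0.06$. Apply Lemma 1 with degree $\ell$, point $-\Delta$ and interval $[\Delta,b]$. We obtain $\sigma$ with $\|\sigma\|\le\exp(4\ell\sqrt{\Delta/b})\le e^u$.

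Let $q$ have degree at most $r$, with $|q|\le1$ on $[-a,a]$. By V. A. Markov's coefficient inequality (Rivlin, 1990), the coefficient of $x^j$ in $q$ has modulus at most $(r/a)^j/j!$. On $[-b,b]$, the terms of degree above $\ell$ therefore sum in modulus to at most
$$\sum_{j>\ell}\frac{(\ell/6)^j}{j!}\le\sum_{j>\ell}(e/6)^j\le2^{-\ell}.$$
Hence $|q(-\Delta)-\int q\,d\sigma|\le2^{-\ell}(1+\|\sigma\|)$. By duality there is a signed measure $\tau$ on $[-a,a]$, with $\|\tau\|\le2^{-\ell}(1+\|\sigma\|)$, such that $\delta_{-\Delta}-\sigma-\tau$ annihilates all polynomials of degree at most $r$. Define
$$\alpha_0=\frac{\sigma^++\tau^+}{Z},\qquad\alpha_1=\frac{\delta_{-\Delta}+\sigma^-+\tau^-}{Z},\qquad Z=\frac{1+\|\sigma\|+\|\tau\|}2.$$
These are probability measures with the same first $r$ moments. The first three claims follow from $\|\tau\|/Z\le2^{1-\ell}$ and $Z\le(1+2^{-\ell})e^u$.

Given $\mu$, the $M$ outputs $o_1,\dots,o_M$ have density $\prod_m(1+\mu o_m)$ with respect to the uniform law. The $j$-th moments of $\alpha_0$ and $\alpha_1$ differ by at most $2a^j$. Expanding the product, the Cauchy–Schwarz inequality and Parseval's identity give
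$$\|\mathcal L(\alpha_0)-\mathcal L(\alpha_1)\|^2\le4\sum_{j>r}\binom Mja^{2j}\le4\sum_{j>r}(e/11)^j\le4^{1-r}.\qquad\square$$

The next lemma combines $F$ blocks of constraints. It will raise the distance between the output laws to a power of roughly $\sqrt F$.

**Lemma 3** *Let $F,d\ge1$ be integers and $E\subseteq[-1,1]^j$. Let $\alpha_0,\alpha_1$ be priors on $[-1,1]^j$ with $D:=\|\mathcal L(\alpha_0)-\mathcal L(\alpha_1)\|\le1/F$. Let $E'\subseteq([-1,1]^j)^F$ be the event that none of the $F$ blocks lies in $E$. There are priors $\alpha_0',\alpha_1'$, whose block marginals are mixtures of $\alpha_0$ and $\alpha_1$, such that*
$$\alpha_0'(E')\le\exp\Big(-\frac{F\eta^2\alpha_1(E)}{8d^2}\Big),\qquad\alpha_1'(E')\ge e^{-\eta}\big(1-F\alpha_0(E)\big),$$
*and $\|\mathcal L(\alpha_0')-\mathcal L(\alpha_1')\|\le(FD)^{d+1}$.*

*Proof* Let $\theta=\eta^2/(8d^2)$. Lemma 1, with degree $d$, point $0$ and interval $[\theta,1]$, gives $\sigma$ with $\|\sigma\|\le e^\eta$. With $Z=\|\sigma^+\|$, the probability measures $\omega_0=\sigma^+/Z$ and $\omega_1=(\delta_0+\sigma^-)/Z$ have the same first $d$ moments. Set
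$$\alpha_i'=\int\big((1-z)\alpha_0+z\alpha_1\big)^{\otimes F}\,d\omega_i(z).$$
The first two bounds hold because $\omega_0$ is supported on $[\theta,1]$ and $\omega_1(\{0\})\ge e^{-\eta}$.

Grouping the outputs by block, $\mathcal L(\alpha_i')$ is the $\omega_i$-integral of $\big(\mathcal L(\alpha_0)+z\mathcal L(\alpha_1-\alpha_0)\big)^{\otimes F}$. The coefficient of $z^k$ in this expression has norm at most $\binom FkD^k$. The moments of $\omega_0$ and $\omega_1$ agree for $k\le d$ and differ by at most $1$ otherwise. So the distance is at most $\sum_{k>d}(FD)^k/k!\le(FD)^{d+1}$. □

We apply Lemma 3 first across constraints and then across recourse decisions.

**Proposition 1** *There is an absolute constant $c_0>0$ with the following property. Let $\ell=\lceil\log_2(2J/\eta)\rceil$, $\eta\le u\le\ell$ and $B=16e^u\ell/\eta^2$. Suppose that $u=\eta$ or $\max(I,K)\ge B$. If $1\le L\le2M+\ln(1/\eta)$ and*
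$$\ell^3\Delta^2(\ell+M)\big(1+e^uL/\sqrt J\big)\le c_0u^4,\tag{2}$$
*then there are $2\eta$-opposed priors with $\|\mathcal L(\Pi_0)-\mathcal L(\Pi_1)\|\le e^{-L}$.*

*Proof* Take $r=4\ell+\lceil L\min\{2,12B/\sqrt J\}\rceil$. Then $r\le C(\ell+M)$ and $r\le C\ell(1+e^uL/\sqrt J)$. For small $c_0$, (2) thus implies the hypothesis of Lemma 2.

Say that $(\alpha_0,\alpha_1,E)$ has *strength* $s$ if $s\ge2\ln J$ and
$$\alpha_0(E)\le\eta/J,\qquad\alpha_1(E)\ge e^{-u}(1-\eta),\qquad\|\mathcal L(\alpha_0)-\mathcal L(\alpha_1)\|\le e^{-s}.$$
Lemma 2 gives strength $r/2$ with $E=\{\mu<0\}$. After the reflection $\mu\mapsto-\mu$, it also gives strength $r/2$ with $E=\{\mu\ge0\}$.

Suppose that a triple has strength $s$ and that $B\le F\le J$. Apply Lemma 3 with $d=\lfloor\sqrt{F/B}\rfloor$. Then $\alpha_0'(E')\le e^{-\ell}\le\eta/J$ and
$$\alpha_1'(E')\ge e^{-\eta}(1-\eta)\ge1-2\eta.\tag{3}$$
Since $Fe^{-s}\le e^{-s/2}$, the new triple has strength
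$$s(d+1)/2\ \ge\ s\max\{1,\tfrac12\sqrt{F/B}\}.\tag{4}$$

We first build a triple on $[-1,1]^K$ whose event is feasibility. If $K\ge B$, we apply the step above with $F=K$ and $E=\{\mu<0\}$. Otherwise we use the reflected triple for one constraint and fix the other means at $1$.

Next, if $I\ge B$, we apply the step to this triple with $F=I$. The new event is $\mathcal B$, and the priors give it probabilities at most $\eta$ and at least $1-2\eta$. If $I<B$, we use the triple for $y=1$ and fix all the means of $y=2,\dots,I$ at $-1$. In this case $u=\eta$ or $K\ge B$, so the lower bound in (3) holds for the feasibility of $y=1$. Exchanging the two priors gives the required bounds for $\mathcal B$.

In every case, each mean lies in $(-\Delta,\Delta)$ with probability at most $2^{1-\ell}\le\eta/J$, so the priors are $2\eta$-opposed. The maximum in (4) equals $1$ when a step is skipped. The final strength is therefore at least
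$$\frac r2\max\Big\{1,\frac{\sqrt{IK}}{4B}\Big\}\ge r\max\Big\{\frac12,\frac{\sqrt J}{12B}\Big\}\ge L.\qquad\square$$

Any positive distance can be detected with enough scenarios. However, a distance below $\eta e^{-2M}$ can be cancelled exactly, whatever the dimension, by adding a few scenarios with dependent outputs.

**Lemma 4** *If $\|\mathcal L(\Pi_0)-\mathcal L(\Pi_1)\|\le\eta e^{-2M}$, there are priors $\Pi_0',\Pi_1'$ with $\mathcal L(\Pi_0')=\mathcal L(\Pi_1')$ such that $\Pi_i'$ and $\Pi_i$ differ by at most $\eta$ on every set.*

*Proof* Let $o=(o_1,\dots,o_M)$ be a sequence of output arrays. For nonempty $S\subseteq\{1,\dots,M\}$, let $p_{o,S}$ be the empirical law of $(o_m)_{m\in S}$. By inclusion–exclusion,
$$\sum_{S}(-1)^{M-|S|}\frac{|S|^M}{M!}\,p_{o,S}^{\otimes M}$$
is the law of a uniformly random reordering of $o$. The absolute values of these coefficients sum to at most $2^MM^M/M!\le e^{2M}$.

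The measure $\mathcal L(\Pi_0)-\mathcal L(\Pi_1)$ is invariant under reordering. Integrating the identity against it shows that it equals $\mathcal L(\lambda)$, where $\lambda$ is finitely supported, has total mass zero, and satisfies $\|\lambda\|\le\eta$. Take
$$\Pi_0'=\frac{\Pi_0+\lambda^-}{1+\|\lambda\|/2},\qquad\Pi_1'=\frac{\Pi_1+\lambda^+}{1+\|\lambda\|/2}.\qquad\square$$

**Theorem 1** *There are constants $c>0$ and, for each $\gamma>0$, $c_\gamma>0$ such that Example 1 admits $3\eta$-opposed priors with $\mathcal L(\Pi_0)=\mathcal L(\Pi_1)$ in each of the following cases:*

*(a) $M\le c\min\{\Delta^{-2},J^{1/4}\Delta^{-1}\}/\ln^4J$;*

*(b) $\Delta\le c_\gamma$, $J\ge\Delta^{-4-\gamma}$ and $M\le c_\gamma\Delta^{-2}\ln J$.*

*Proof* By Lemma 4, it suffices to apply Proposition 1 with $L=2M+\ln(1/\eta)\le CM$. Note that $\ell\le C\ln J$ and $\ell+M\le2\ell M$. For $u=\eta$, condition (2) therefore follows from
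$$M\Delta^2\big(1+L/\sqrt J\big)\le c_1/\ln^4J,\tag{5}$$
where $c_1>0$ is absolute. This holds in case (a) when $c$ is small.

In case (b), take $\kappa=\gamma/(16+4\gamma)<1/4$ and $u=\kappa\ln J$. Then $\Delta^{-2}\le J^{1/2-2\kappa}$, so
$$e^uL/\sqrt J\le CJ^{-\kappa}\ln J\le C/\kappa.$$
Also $\Delta^2(\ell+M)\le Cc_\gamma\ln J$. The left side of (2) is thus at most $Cc_\gamma\kappa^{-1}\ln^4J$, and (2) holds for small $c_\gamma$. A small $c_\gamma$ also forces $J$ to be large. This ensures that $\eta\le u\le\ell$ and $\max(I,K)\ge\sqrt{J/2}\ge B$. □

We now pass to procedures, which also see the scenarios themselves.

**Theorem 2** *For all $N\ge3$, $M^*(N)\ge c\,\Psi(N)/\ln^4J$, with $c>0$ absolute. If $\Delta\le c_\gamma$ and $J\ge\Delta^{-4-\gamma}$, then $M^*(N)>c_\gamma\Delta^{-2}\ln J$ for every $N$.*

*Proof* We first show that no $(N,M)$-procedure succeeds if there are $3\eta$-opposed priors with $\|\mathcal L(\Pi_0)-\mathcal L(\Pi_1)\|\le\eta/N$. In Example 1, let $\xi$ be uniform on $(0,1)$. Divide this interval into $S$ equal cells, and let $p_\xi$ be constant on each cell, with values drawn independently from $\Pi_i$.

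Let $S\to\infty$. Since $3\eta<1/400$, the law of large numbers shows that, with probability tending to one, this random instance satisfies Assumption 2 with $\rho=1/4$ and has the unique optimum $x=i$. The $N$ scenarios also fall in distinct cells with probability tending to one. Given such scenarios, and averaging over the instance, the outputs have law $\mathcal L(\Pi_i)^{\otimes N}$. The two averaged success probabilities therefore sum to at most $1+\eta/2+o(1)<4/3$. So some admissible instance has success probability below $2/3$.

The second statement now follows from Theorem 1(b). For the first, suppose that $M\le c\,\Psi(N)/\ln^4J$, and take
$$L=\min\{2M,\ln N\}+\ln(1/\eta)\le C\min\{M,\ln N\}.$$
We have $M\Delta^2\le c/\ln^4J$. Moreover, at least one of $M\Delta/J^{1/4}$ and $M\Delta^2\ln N/\sqrt J$ is at most $2c/\ln^4J$. Either way (5) holds for small $c$, so Proposition 1 applies. If $\ln N\le2M$, it gives a distance of at most $\eta/N$. Otherwise Lemma 4 makes the distance zero. □

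The hard instances can be made to satisfy the assumptions of Ta et al. (2021) as well. They are constant on finitely many cells, which gives the finite covering property. To exclude active constraints, carry out the construction with margin $2\Delta$ and replace $G$ by $(1-h)G+h$ for a sufficiently small $h>0$. This changes no feasible set and affects only the constants.

## 3 Procedures that approach the lower bounds

For a cost vector $\varphi\in[0,1]^Y$ and signs $b\in\{-1,1\}^J$, define
$$\operatorname{val}(\varphi,b)=\min\big(\{\varphi_y: b_{y,k}=1\text{ for all }k\}\cup\{1\}\big).$$
With $\operatorname{sgn}0=1$, we have $Q(x,\xi)=\operatorname{val}(f^2(x,\cdot,\xi),\operatorname{sgn}g(\cdot,\xi))$.

An *$(M,V,\varepsilon)$-estimator* is a family of possibly randomized statistics $H_\varphi$ of $M$ replications, with $|H_\varphi|\le V$, that has two properties for every output law on $[-1,1]^J$ with mean $g$:

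- $\mathbb E[H_\varphi]\in[-\varepsilon,1+\varepsilon]$;
- $|\mathbb E[H_\varphi]-\operatorname{val}(\varphi,\operatorname{sgn}g)|\le\varepsilon$ whenever $\min_j|g_j|\ge\Delta$.

**Lemma 5** *Under Assumptions 1 and 2, an $(M,V,\rho/5)$-estimator yields an $(N,M)$-procedure with error probability at most $2|X|\exp(-N\rho^2/(32V^2))$.*

*Proof* Estimate $\mathbb E[Q(x,\xi)]$ by the average of $H_{f^2(x,\cdot,\xi_n)}$ over the scenarios, and minimize the estimated objective. The bias is at most $\rho/5+\rho/100<\rho/4$. An error thus requires some average to deviate from its mean by at least $\rho/4$. Hoeffding's inequality gives the bound. □

The SAA statistic is $\operatorname{val}(\varphi,\operatorname{sgn}\hat g_M)$, where $\hat g_M$ is the sample mean. It charges cost $1$ when the sampled second stage is infeasible. By Hoeffding's inequality, it is an $(M,1,\varepsilon)$-estimator whenever
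$$M\ge2\Delta^{-2}\ln(J/\varepsilon).\tag{6}$$

To go below (6), we approximate the *expectation* of a long SAA run without performing it. The building block concerns one coin.

**Lemma 6** *Let $1\le L\le\nu$ with $\chi:=2\sqrt\nu\,e^{-L}\le1$. Let $m\ge3\sqrt{\nu L}$ be an integer, and let $A\in\mathbb C$ satisfy $|\nu-A|\le\nu$. There are complex numbers $\beta_0,\dots,\beta_m$, of modulus at most $U:=2(m+1)e^{9\nu L/m}$, such that*
$$\big|\mathbb E[\beta_{\mathrm{Bin}(m,p)}]-e^{-Ap}\big|\le\chi\qquad\text{for all }p\in[0,1].$$

*Proof* Let $\mathcal E_y=\{p\in\mathbb C:|p|+|1-p|\le\cosh y\}$. We use two classical results of Bernstein (see Trefethen, 2013; Rivlin, 1990).

- An entire function bounded by $\Gamma$ on $\mathcal E_y$ is within $2\Gamma e^{-Dy}/(e^y-1)$ on $[0,1]$ of a polynomial of degree at most $D$.
- A polynomial $q$ of degree at most $D$ satisfies $|q|\le e^{Dy}\max_{[0,1]}|q|$ on $\mathcal E_y$.

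For $y\le1$ and $p\in\mathcal E_y$,
$$\operatorname{Re}(-Ap)\le\nu(|p|-\operatorname{Re}p)\le\nu(\cosh y-1)\le\nu y^2.$$
Take $y=\sqrt{L/\nu}$ and $D=\lceil2\sqrt{\nu L}\rceil\le3\sqrt{\nu L}\le m$. The first result gives a polynomial $q$ of degree at most $D$ within $\chi$ of $e^{-Ap}$ on $[0,1]$. Since $\operatorname{Re}A\ge0$, we have $|q|\le2$ there. Write
$$q(p)=\sum_k\beta_k\binom mkp^k(1-p)^{m-k}.$$

To bound the coefficients, let $t\in[0,1]$, $|z|=1$ and $v=1-t+tz\ne0$. The point $tz/v$ lies in $\mathcal E_y$ for $\cosh y=1/|v|$. The second result gives
$$\Big|\sum_k\beta_k\binom mkt^k(1-t)^{m-k}z^k\Big|=|v^mq(tz/v)|\le2\sup_{y\ge0}\frac{e^{Dy}}{\cosh^my}\le2e^{D^2/m}.$$
The last step uses, for $x=D/m\le1$,
$$\sup_y\,(xy-\ln\cosh y)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)\le x^2.$$
Now take $t=k/m$ and apply Cauchy's estimate to the coefficient of $z^k$. The claim follows from $\mathbb P[\mathrm{Bin}(m,k/m)=k]\ge1/(m+1)$. □

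The characteristic function of a Poisson sum factors into logarithmically many functions of this kind, regardless of the dimension of the summands.

**Lemma 7** *Let $W\ge2$ be an integer and $R=2\lceil\log_2W\rceil+1$. In the notation of Lemma 6, suppose that $0<3n\le\nu$ and $R\chi\le1$. Let $\zeta$ be a random $W$-th root of unity with unknown law. There is a randomized statistic of $Rm$ independent copies of $\zeta$, of modulus at most $U^R$, whose expectation is within $2R\chi$ of $\exp(-n(1-\mathbb E\zeta))$.*

*Proof* For $0\le j<\lceil\log_2W\rceil$ and $s=\pm1$, define
$$h_{j,s}(\zeta)=2^js\operatorname{Im}\zeta\cdot\mathbb I\big[2^{-j-1}<s\operatorname{Im}\zeta\le2^{-j}\big],\qquad a_{j,s}=4^{-j-1}-\mathrm i\,s2^{-j}.$$
Each $h_{j,s}$ takes values in $[0,1]$. If $\operatorname{Im}\zeta\neq0$, then $|\operatorname{Im}\zeta|\ge2/W$, so exactly one $h_{j,s}(\zeta)$ is nonzero. Hence $\sum a_{j,s}h_{j,s}(\zeta)$ has imaginary part $-\operatorname{Im}\zeta$. Its real part lies between $0$ and $(\operatorname{Im}\zeta)^2/2\le1-\operatorname{Re}\zeta$. We can therefore write
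$$1-\zeta=2h_0(\zeta)+\sum_{j,s}a_{j,s}h_{j,s}(\zeta),\qquad h_0(\zeta)\in[0,1].$$

This expression has $R$ terms of the form $a\,h(\zeta)$. Each coefficient satisfies $|a|^2\le6\operatorname{Re}a$, and so $|\nu-na|\le\nu$. Thus $\exp(-n(1-\mathbb E\zeta))$ is a product of $R$ factors $\exp(-na\,\mathbb E[h(\zeta)])$, each of modulus at most $1$.

One copy of $\zeta$ lets us toss a coin with success probability $\mathbb E[h(\zeta)]$. Estimate each factor by Lemma 6 from its own batch of $m$ copies, and multiply the estimates. By independence, the bias is at most $(1+\chi)^R-1\le2R\chi$. □

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)\ge1$ such that, if $C\Lambda^2J^{1/4}/\Delta\le M\le\Lambda/\Delta^2$, then there is an $(M,V,\varepsilon)$-estimator with*
$$\ln V\le C\Lambda^4\frac{\sqrt J}{M\Delta^2}.$$

*Proof* Constants in this proof may depend on $\varepsilon$. Let $\varepsilon'=\varepsilon/3$. By unbiased random rounding, we may assume that the outputs lie in $\{-1,1\}^J$.

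We first approximate $\operatorname{val}$ by a polynomial. An OR of at most $|Y|$ disjoint ANDs of $K$ bits is approximated within $\varepsilon'$, on the Boolean cube, by a multilinear polynomial with values in $[0,1]$ and degree at most $d\le C\sqrt J$. This follows from the query bound of Høyer et al. (2003) and the polynomial method of Beals et al. (2001). Now
$$\operatorname{val}(\varphi,b)=\int_0^1\mathbb I[\text{no }y\text{ with }\varphi_y\le s\text{ has }b_{y,k}=1\text{ for all }k]\,ds.$$
So $\operatorname{val}(\varphi,\cdot)$ has an approximating polynomial $P_\varphi$ with the same properties. Its coefficients have modulus at most $1$, and it has at most $(J+1)^d$ monomials.

Next we describe the long run. Let $n=\lceil2\Delta^{-2}\ln((J+1)/\varepsilon')\rceil$, and let $S\in\mathbb Z^J$ be the sum of a Poisson$(n)$ number of replications. Let $W=8n+1$, and let $\psi$ be the $W$-periodic function on $\mathbb Z$ that equals $\operatorname{sgn}$ on $[-4n,4n]$. Put
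$$\Phi(S)=P_\varphi(\psi(S_1),\dots,\psi(S_J))\in[0,1].$$
If $|g_j|\ge\Delta$, Chernoff's bound gives
$$\mathbb P[g_jS_j\le0]\le\exp\Big(-n\big(1-\sqrt{1-g_j^2}\big)\Big)\le e^{-n\Delta^2/2}.$$
The Poisson count exceeds $4n$ with probability at most $e^{-2n}$. Therefore
$$|\mathbb E[\Phi(S)]-\operatorname{val}(\varphi,\operatorname{sgn}g)|\le2\varepsilon'\qquad\text{if }\min_j|g_j|\ge\Delta.\tag{7}$$

It remains to estimate $\mathbb E[\Phi(S)]$ from $M$ replications. The absolute values of the discrete Fourier coefficients of $\psi$ sum to at most $W$. Hence
$$\Phi(S)=\sum_{t\in\mathbb Z_W^J}\hat\Phi(t)e^{2\pi\mathrm i\langle t,S\rangle/W},\qquad\sum_t|\hat\Phi(t)|\le\Gamma:=((J+1)W)^d,$$
and $\ln\Gamma\le C\Lambda\sqrt J$. Writing $\zeta_t=e^{2\pi\mathrm i\langle t,G\rangle/W}$ for a single replication $G$, we obtain
$$\mathbb E[\Phi(S)]=\sum_t\hat\Phi(t)\exp\big(-n(1-\mathbb E\zeta_t)\big).\tag{8}$$

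Set $\nu=C_1\Lambda/\Delta^2$ and $L=C_1\Lambda\sqrt J$. The hypothesis on $M$ forces $\sqrt J\le\Delta^{-2}$, so $L\le\nu$. We have $R\le C\Lambda$, and we choose $C_1$ so large that $\nu\ge3n$ and $2\Gamma R\chi\le\varepsilon'$. If the constant in the theorem is large enough, then
$$m:=\lfloor M/R\rfloor\ge M/(2R)\ge3\sqrt{\nu L}.$$

Replace each exponential in (8) by the statistic of Lemma 7, using the same $M$ replications for every $t$. Let $H_\varphi$ be the real part of the result. Then $|\mathbb E[H_\varphi]-\mathbb E[\Phi(S)]|\le\varepsilon'$ for every output law. With (7), this gives both properties of an estimator. Finally, we may take $V=\Gamma U^R$, so that
$$\ln V\le\ln\Gamma+R\ln(2M+2)+18R^2\nu L/M.$$
Since $M\Delta^2\le\Lambda$, each term is at most $C\Lambda^4\sqrt J/(M\Delta^2)$. □

**Corollary 1 (Number of replications per scenario)** *There are absolute constants $c,C,N_0>0$ such that, for all $N\ge N_0$,*
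$$c\Lambda^{-4}\Psi(N)\le M^*(N)\le C\Lambda^4\Psi(N).$$
*If moreover $\Delta\le c_\gamma$ and $J\ge\Delta^{-4-\gamma}$, then $c_\gamma\Delta^{-2}\ln J\le M^*(N)\le C\Delta^{-2}\ln J$.*

*Proof* The lower bounds follow from Theorem 2. Lemma 5 and (6) give $M^*(N)\le C\Delta^{-2}\ln J\le C\Lambda/\Delta^2$. Now let
$$M=\Big\lceil C'\Lambda^4\Big(\frac{J^{1/4}}\Delta+\frac{\sqrt J}{\Delta^2\ln N}\Big)\Big\rceil$$
with $C'$ large. If $M\le\Lambda/\Delta^2$, Theorem 3 gives $V\le N^{1/4}$, and Lemma 5 yields $M^*(N)\le M$ for $N\ge N_0$. Otherwise $M^*(N)\le C\Lambda/\Delta^2\le CM$. In both cases $M^*(N)\le C\min\{\Lambda/\Delta^2,M\}$, which proves the upper bound. □

The exponent $1/4$ is thus the product of two square roots. The feasibility logic has approximate degree $d\approx\sqrt J$, and the expectation of a run of length $n\approx\Delta^{-2}$ can then be reproduced from about $\sqrt{nd}$ replications.

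## 4 Extension to several stages

Consider $T$ stages with finite decision sets $X^t$, $|X^t|\ge2$, and cumulative information $\xi^t$. The objective is $f^1(x)+v^2(x)$, where $v^{T+1}=0$ and, for $t=2,\dots,T$,
$$v^t(x)=\mathbb E\Big[\min_{y\in X^t}\{f^t(x,y,\xi^t)+v^{t+1}(y):g^t(y,\xi^t)\ge0\}\ \Big|\ \xi^{t-1}\Big].$$
We sample a tree with $N$ children per node. At each non-root node we perform $M$ replications, independent of the rest of the tree given that node's information.

**Assumption 3** *The costs $f^2,\dots,f^T$ are nonnegative and their sum never exceeds $1$. Each stage $t\ge2$ has at most $J$ constraint values, outputs in $[-1,1]$, and almost surely a feasible decision. The probabilities $r_t$ that $\xi^t$ is critical sum to at most $\rho/100$, and the first-stage gap is at least $\rho$.*

The lower bounds of Section 2 carry over by making the later stages trivial. For a sufficiently wide tree, the upper bounds carry over too.

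**Theorem 4** *Under Assumption 3, there are $V<\infty$ and*
$$M\le C(T,\rho)\min\{\Delta^{-2}\ln J,\ \Lambda^2J^{1/4}/\Delta\}$$
*such that, for all sufficiently large $N$, some procedure returns an optimal first-stage decision with probability at least $1-2|X^1|\exp(-N\rho^2/(32V^2))$.*

*Proof* Let $\varepsilon=\rho/(5T)$. At each stage, (6) or Theorem 3 provides an $(M,V,\varepsilon)$-estimator with $M$ as stated. When the range of $M$ in Theorem 3 is empty, (6) already meets both bounds.

Set $\hat v^{T+1}=0$. At a node of stage $t-1$, let $\hat v^t(x)$ be the average of $H_\varphi$ over its children, where $\varphi_y$ is $f^t(x,y,\xi^t)+\hat v^{t+1}(y)$ clipped to $[0,1]$. Given the parent, these $N$ terms are i.i.d. and bounded by $V$. The function $\operatorname{val}$ is 1-Lipschitz in $\varphi$ for the maximum norm. So $e_t=\mathbb E\max_x|\hat v^t(x)-v^t(x)|$ satisfies
$$e_t\le e_{t+1}+\varepsilon+r_t+|X^{t-1}|V/\sqrt N.$$
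At the root, the bias is at most $e_3+\varepsilon+r_2\le\rho/5+\rho/100+O(N^{-1/2})$. This is below $\rho/4$ for large $N$, and we conclude as in Lemma 5. □

## 5 Illustration with a staffing decision

Take $|Y|=2$ in Example 1. A manager can book a reserve team in advance at cost $1/2$, or call it later at cost $1$. The reserve is needed unless the regular team meets each of $K$ service targets with probability at least $1/2$. One simulated day reports which targets were met.

Suppose that $K\ge\Delta^{-5}$ and $\Delta$ is small. Theorem 1 gives two models in which the reserve is needed in fewer than $0.1\%$ and in more than $99.9\%$ of the scenarios, respectively. Yet the reports from $c\Delta^{-2}\ln K$ simulated days have exactly the same distribution in both. These are abstract simulators, and we do not claim that a queueing model realizes them.

This obstruction requires dependence between the service measures of a simulated day.

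**Proposition 2** *Suppose that the $J$ outputs of a replication are known to be independent given $\xi$. Under Assumptions 1 and 2, $M=O(\Delta^{-1}\ln(J/\rho))$ replications per scenario suffice to make the error probability tend to zero as $N\to\infty$.*

*Proof* Let $\varepsilon=\rho/5$. There is a polynomial $s:[-1,1]\to[0,1]$, of degree $M=O(\Delta^{-1}\ln(J/\varepsilon))$, that is within $\varepsilon/J$ of $\mathbb I[\mu\ge0]$ for $|\mu|\ge\Delta$ (see Gilyén et al., 2019). Each $s(g_j)$ has a bounded unbiased estimator based on coordinate $j$ of the $M$ replications, and these estimators are independent.

Let $\mathcal F(s_1,\dots,s_J)=\mathbb E[\operatorname{val}(\varphi,b)]$, where the signs $b_j$ are independent with $\mathbb P[b_j=1]=s_j$. This function is multilinear. Substituting the estimators into it gives a bounded statistic with mean $\mathcal F(s(g_1),\dots,s(g_J))$. This mean lies in $[0,1]$, and is within $\varepsilon$ of $\operatorname{val}(\varphi,\operatorname{sgn}g)$ in non-critical scenarios. The proof of Lemma 5 now applies. □

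With many constraints and unlimited scenarios, unknown dependence therefore multiplies the required number of replications by a factor of order at least $1/\Delta$.

## 6 Conclusion

For bounded costs and outputs, a fixed optimality gap and independent black-box replications, we have determined, up to logarithmic factors, how many replications per scenario nested sampling needs. The order $\Delta^{-2}\ln J$ underlying the estimate of Ta et al. (2021) cannot be improved when $J\ge\Delta^{-4-\gamma}$ and $\Delta$ is small. For $J\le\Delta^{-4}$, the limit is about $J^{1/4}/\Delta$, and any polynomial saving costs exponentially many scenarios. The exact logarithmic factors in this second regime remain open. Our lower bounds also do not cover procedures that control the random numbers, or that exploit known smoothness of the simulator in $\xi$.

## References

- Beals R, Buhrman H, Cleve R, Mosca M, de Wolf R (2001) Quantum lower bounds by polynomials. *Journal of the ACM* 48(4):778–797
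- Bogdanov A, Ishai Y, Viola E, Williamson C (2016) Bounded indistinguishability and the complexity of recovering secrets. In: *CRYPTO 2016*
- Bun M, Thaler J (2015) Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation* 243:2–25
- De A, O'Donnell R, Servedio R (2017) Sharp bounds for population recovery. arXiv:1703.01474
- Giles MB, Haji-Ali AL (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525
- Gilyén A, Su Y, Low GH, Wiebe N (2019) Quantum singular value transformation and beyond. In: *STOC 2019*
- Gordy MB, Juneja S (2010) Nested simulation in portfolio risk measurement. *Management Science* 56(10):1833–1848
- Høyer P, Mosca M, de Wolf R (2003) Quantum search on bounded-error inputs. In: *ICALP 2003*
- Janson S (2018) Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450
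- Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12(2):479–502
- Lee JCH, Valiant P (2021) Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In: *SODA 2021*; arXiv:1904.09228
- Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113:221–253
- Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Computational Complexity* 4:301–313
- Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. arXiv:1702.05574
- Rivlin TJ (1990) *Chebyshev Polynomials*, 2nd edn. Wiley, New York
- Sherstov AA (2013) Approximating the AND-OR tree. *Theory of Computing* 9:653–663
- Ta TA, Mai T, Bastin F, L'Ecuyer P (2021) On a multistage discrete stochastic optimization problem with stochastic constraints and nested sampling. *Mathematical Programming* 190:1–37
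- Tian K, Kong W, Valiant G (2017) Learning populations of parameters. In: *Advances in Neural Information Processing Systems 30*
- Trefethen LN (2013) *Approximation Theory and Approximation Practice*. SIAM, Philadelphia
- Vinayak RK, Kong W, Valiant G, Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. In: *ICML 2019*; arXiv:1902.04553
- Wang W, Ahmed S (2008) Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters* 36:515–519
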